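\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nt}[1]{\|#1\|_{\mathbb{L}^2}}
\allowdisplaybreaks

\title{The Worst-Case Error of Gradient-Based Maximum Likelihood With a Time Varying Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A drifting parameter can be followed by taking one gradient step on the log-likelihood of each new observation. For smooth, strongly concave log-likelihoods we determine the worst-case asymptotic mean-square error of this recursion up to absolute constants, as a function of step size, drift, dimension and the two curvature bounds. For small steps the variance term is smaller than in the known bounds by a factor equal to the condition number. In dimension two or more a nonlinear bias limits this gain, and we find its exact order. For slow drift we also obtain the exact leading constant, which does not depend on the smoothness bound. The resulting root mean-square error is within $16\%$ of the minimax error over all estimators.
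\end{abstract}

\section{Introduction}

A recursive estimator of a moving parameter has to balance two errors. A small step size averages out the noise but lags behind the target, and a large one does the opposite. The asymptotic study of this balance is classical \cite{BMP}, and the cube-root dependence on the drift that results from it appears, for instance, in \cite{MPR} and \cite{BS}. More recent work looks for bounds that are explicit in all the constants of the problem. For $\ell$-strongly convex, $L$-smooth objectives whose minimizer moves by at most $K$ per step, \cite{Cutler} shows that stochastic gradient descent (SGD) with step $\alpha$ and gradient variance $\sigma^2$ has asymptotic mean-square error at most of order
\begin{align}\label{generic}
\Big(\frac{K}{\alpha\ell}\Big)^2+\frac{\alpha\sigma^2}{\ell}.
\end{align}
For general objectives neither term can be improved; see \cite{Madden} for the first. Bounds in which the noise again enters through a second moment are given in \cite{Donker} for possibly misspecified score driven filters, and in \cite{Sahu} for SGD with and without momentum.

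Lanconelli and Lauria \cite{LL} consider the case where the objectives are the log-likelihoods of independent observations and the parameter is $d$-dimensional. They observe that the information identity bounds the variance of the score by $dL$, so that no assumption on the noise is needed, and they derive a tracking bound for steps of order $1/L$. Their bound does not vanish with $K$. Inserting $\sigma^2=dL$ in \eqref{generic} and optimizing the step gives, for slow drift, a root mean-square error of order $(KLd/\ell^2)^{1/3}$. This is the best guarantee we know of in their setting.

We keep the recursion and the hypotheses of \cite{LL} and determine the worst-case error. For $d\ge2$ and $\alpha Ld\le1$, the noise term $\alpha Ld/\ell$ in \eqref{generic} has to be replaced by
\begin{align*}
\alpha d+\frac{(\alpha Ld)^2}{\ell},
\end{align*}
and both summands are attained. For $\alpha Ld\ge1$ the old term is attained by a likelihood model, while for $d=1$ the noise term is of order $\alpha$ at every step size. After tuning, the error for slow drift is of order $(Kd/\ell)^{1/3}$, which no estimator can improve.

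Both summands have antecedents for a static parameter. When the noise covariance equals the Hessian, linearized SGD has approximately isotropic fluctuations, with variance $\alpha/2$ per coordinate; see \cite{Liu}. A bias of order $\alpha$ appears in the expansions of \cite{DDB}, and its mechanism, a drift towards flatter regions, is described in \cite{Blanc}. Quantitative Gaussian approximations for a static target are proved in \cite{Wang} and \cite{Seo}, and \cite{Livieri} justifies the linearization for certain scalar filters that track a random walk. These results are asymptotic, or have constants that depend on further features of the model. We need estimates that are uniform in $d$ and $L/\ell$, use no third derivative, and allow the Fisher information to change with time. They come from two new lemmas. One is an inequality for the Kullback--Leibler divergence, in which the normalization of the densities replaces a third derivative bound. The other builds, from the observations, a process whose law is exactly $N(0,\frac\alpha2I_d)$ at all times.

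Section 2 contains the assumptions, the theorem, its consequences for the choice of the step, and the two models that attain the worst case. All proofs are in Section 3.

\section{Statement of the main result}

For each $\lambda\in\R^d$ let $p(\cdot|\lambda)$ be a probability density on $\R^m$. We observe independent vectors $X_t\sim p(\cdot|\lambda_t^*)$, $t\ge1$, where $\{\lambda_t^*\}$ is an unknown deterministic sequence. Starting from a point $\lambda_1\in\R^d$, we estimate $\lambda_t^*$ by
\begin{align}\label{sgd}
\lambda_{t+1}:=\lambda_t+\alpha\nabla_\lambda\ln p(X_t|\lambda_t).
\end{align}
The Euclidean norm is $\|\cdot\|$, and $\nt{\cdot}:=\E[\|\cdot\|^2]^{1/2}$. The letters $c$ and $C$ denote positive \emph{absolute} constants, which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\begin{assumption}[Curvature]\label{curv}
There are constants $0<\ell\le L$ such that, for every $x$, the function $\lambda\mapsto-\ln p(x|\lambda)$ is of class $C^2$ on $\R^d$ and all eigenvalues of its Hessian lie in $[\ell,L]$.
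\end{assumption}

\begin{assumption}[Drift]\label{drift}
There is $K\ge0$ such that $\|\lambda_{t+1}^*-\lambda_t^*\|\le K$ for all $t$.
\end{assumption}

These are the assumptions of \cite{LL}, without the condition on exchanging derivatives and expectations. For given $d,\ell,L,K$, define the worst-case tracking error
\begin{align*}
\Err(\alpha):=\sup\ \limsup_{t\to\infty}\nt{\lambda_{t+1}-\lambda_t^*}.
\end{align*}
The supremum runs over all starting points, and over all models (with any $m$) and sequences satisfying the two assumptions. The main theorem of \cite{LL} says that, for $\frac1{\ell+L}\le\alpha<\frac1L$,
\begin{align}\label{LLbound}
\Err(\alpha)\le\frac{\varphi K+\alpha\sqrt{2dL}}{1-\varphi},\qquad\varphi:=\sqrt{1-2L\alpha+2L^2\alpha^2}.
\end{align}
Our main result replaces \eqref{LLbound} by a two-sided estimate.

\begin{theorem}\label{main}
Let $d\ge1$, $0<\ell\le L$ and $K\ge0$.

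\emph{(i)} For every $0<\alpha\le1/L$,
\begin{align}\label{order}
\Err(\alpha)\asymp\frac{(1-\alpha\ell)K}{\alpha\ell}+\sqrt{\alpha d}+\frac{\min\big\{\alpha L(d-1),\sqrt{\alpha L(d-1)}\big\}}{\sqrt\ell}.
\end{align}
\emph{(ii)} For every $0<\alpha\le1/(48L)$,
\begin{align}\label{sharp}
0\le\Err(\alpha)-\sqrt{\frac{(1-\alpha\ell)^2K^2}{\alpha^2\ell^2}+\frac{\alpha d}{2}}\le C\left(\frac{\alpha Ld}{\sqrt\ell}+\frac{L^{3/2}K^2}{\alpha^2\ell^3}\right).
\end{align}
\end{theorem}

To describe the effect of tuning, put
\begin{align*}
\Err^*:=\inf_{0<\alpha\le1/L}\Err(\alpha),\qquad\kappa:=L/\ell,\qquad k:=Kd\sqrt\ell.
\end{align*}
Let $\mathcal M$ be the minimax error. It is defined like $\Err^*$, but the infimum is over all sequences of estimators of $\lambda_t^*$ based on $X_1,\dots,X_t$, which may depend on the model and on $K$.

\begin{corollary}\label{tuned}
Let $K>0$.

\emph{(i)} If $\kappa\ge2$ and $d\ge2$, the order of $\Err^*$ and a step that attains it are as follows.
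\begin{center}
\begin{tabular}{ccc}
\toprule
drift & order of $\Err^*$ & step $\alpha$\\
\midrule
$k\le\kappa^{-3}$ & $(Kd/\ell)^{1/3}$ & $(K^2/(d\ell^2))^{1/3}$\\[2pt]
$\kappa^{-3}\le k\le\kappa^{-1}$ & $(KLd)^{1/2}\ell^{-3/4}$ & $(K/(Ld\sqrt\ell))^{1/2}$\\[2pt]
$\kappa^{-1}\le k\le d^{3/2}\kappa^{-1}$ & $(KLd/\ell^2)^{1/3}$ & $(K^2/(Ld\ell))^{1/3}$\\[2pt]
$d^{3/2}\kappa^{-1}\le k$ & $\kappa K$ & $1/L$\\
\bottomrule
\end{tabular}
\end{center}
If $\kappa\ge2$ and $d=1$, then $\Err^*\asymp(K/\ell)^{1/3}+\kappa K$.

\emph{(ii)} If $k\le1$, then $\mathcal M\ge0.3\,(Kd/\ell)^{1/3}$. Moreover, as $K\to0$ with $d,\ell,L$ fixed,
\begin{align*}
\Err^*=\Big(\frac{\sqrt3}{4^{1/3}}+o(1)\Big)\Big(\frac{Kd}{\ell}\Big)^{1/3},\qquad
\mathcal M\ge\Big(\frac{3^{1/3}}{(2e)^{1/4}}-o(1)\Big)\Big(\frac{Kd}{\ell}\Big)^{1/3}.
\end{align*}
In particular $\limsup_{K\to0}\Err^*/\mathcal M<1.16$.
\end{corollary}

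\begin{remark}
At the step $1/(\ell+L)$ recommended in \cite{LL}, the bound \eqref{LLbound} is of order $\kappa K+\sqrt{dL}/\ell$. The bound \eqref{generic} with $\sigma^2=dL$ yields the upper estimates in the last two rows of the table. Relative to it, the first row gains a factor $\kappa^{1/3}$ and the second a factor $(\kappa k)^{-1/6}$. Both gains are unbounded. Throughout the first row, the recursion \eqref{sgd} is minimax up to an absolute constant.
\end{remark}

\begin{remark}
The proof also describes the law of the error. For $\alpha\le1/(48L)$, inequality \eqref{coupled} below shows that the quadratic Wasserstein distance between the law of $\lambda_{t+1}-\lambda_t^*$ and $N(0,\frac\alpha2I_d)$ is asymptotically at most $16K/(\alpha\ell)+C\alpha Ld/\sqrt\ell$, for every admissible model.
\end{remark}

\begin{remark}
We use that the model is correctly specified and that Assumption \ref{curv} holds on all of $\R^d$. The misspecified and projected variants discussed in \cite{LL} are therefore not covered. Also, the last three rows of the table are statements about \eqref{sgd}, and other estimators may do better there.
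\end{remark}

Two models account for the lower bounds in Theorem \ref{main}.

\begin{example}\label{gauss}
Let $X_t\sim N(\lambda_t^*,\ell^{-1}I_d)$, and let $\lambda_t^*$ move along a line with speed $K$. Then $\lambda_{t+1}=(1-\alpha\ell)\lambda_t+\alpha\ell X_t$, and summing two geometric series gives
\begin{align}\label{gausslimit}
\lim_{t\to\infty}\E\|\lambda_{t+1}-\lambda_t^*\|^2=\frac{(1-\alpha\ell)^2K^2}{\alpha^2\ell^2}+\frac{\alpha d}{2-\alpha\ell}.
\end{align}
\end{example}

\begin{example}\label{bad}
Let $L\ge4\ell$ and $\lambda=(u,v)\in\R\times\R^n$ with $n\ge1$. Put
\begin{align*}
F(x):=\frac1{1+e^{-x}},\qquad\psi(v):=\frac{1-e^{-L\|v\|^2/2}}4,\qquad g(u,v):=\sqrt\ell\,u+\psi(v).
\end{align*}
An observation consists of three independent parts,
\begin{align*}
U\sim N(u,1/\ell),\qquad V\sim N(v,(2/L)I_n),\qquad J\sim\mathrm{Bernoulli}\big(F(g(u,v))\big).
\end{align*}
To have a positive Lebesgue density, record $J$ as the sign of an independent half-normal variable. The Hessian of the negative log-likelihood is
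\begin{align*}
\begin{pmatrix}\ell&0\\0&\frac L2I_n+(F(g)-J)\nabla^2\psi\end{pmatrix}+F'(g)\,\nabla g\,\nabla g^\top.
\end{align*}
Here $\nabla^2\psi$ has operator norm at most $L/4$, $0\le F'\le1/4$ and $\|\nabla g\|^2\le\ell+L/16$. Hence Assumption \ref{curv} holds.

Since $\psi\ge0$, the fluctuations of the estimate of $v$ always raise the fitted success probability, and the estimate of $u$ moves down to compensate. We show in Section \ref{lower} that, even for $\lambda_t^*\equiv0$, this produces an error of order $\min\{1,\alpha Ln\}/\sqrt\ell$.
\end{example}

\section{Proof of the main result}

\subsection{Preliminaries}

Fix $\theta\in\R^d$ and let $X\sim p(\cdot|\theta)$. For $h\in\R^d$ define
\begin{align*}
z(h):=\ln\frac{p(X|\theta+h)}{p(X|\theta)},\quad s:=\nabla z(0),\quad B(h):=\ip{s}{h}-z(h),\quad D(h):=\E B(h).
\end{align*}
The functions $B$ and $D$ are convex with $L$-Lipschitz gradients, they vanish at $0$ together with their gradients, and they lie between $\ell\|h\|^2/2$ and $L\|h\|^2/2$. By dominated convergence $\nabla D=\E\nabla B$. Since $\E e^{z(h)}=1$,
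\begin{align}\label{subg}
e^{\ell\|h\|^2/2}\le\E e^{\ip{s}{h}}\le e^{L\|h\|^2/2}.
\end{align}
Expanding at $h=0$ shows that $\E s=0$ and that the eigenvalues of $\mathcal I:=\E[ss^\top]$ lie in $[\ell,L]$. The usual sub-Gaussian moment bounds give
\begin{align}\label{moments}
\E|\ip{s}{h}|^j\le C(L\|h\|^2)^{j/2}\quad(1\le j\le8),\qquad\E\|s\|^4\le C(Ld)^2.
\end{align}
Write $r:=e^{z(h)}$. Then $D(h)=\E[r-1-\ln r]$. From $(\sqrt r-1)^2\le r-1-\ln r$ and $r-1-\ip{s}{h}=(r-1-\ln r)-B(h)$ we get
\begin{align}\label{hell}
\E(\sqrt r-1)^2\le D(h),\qquad\E|r-1-\ip{s}{h}|\le2D(h).
\end{align}
We also use \cite[Theorem 2.1.5]{Nesterov}: if $f$ is convex on $\R^d$ with $L$-Lipschitz gradient, then
\begin{align}\label{nest}
\|\nabla f(x)-\nabla f(y)\|^2\le2L\big(f(x)-f(y)-\ip{\nabla f(y)}{x-y}\big).
\end{align}

A subscript $t$ on $z,s,B,D,\mathcal I$ means that $\theta=\lambda_t^*$ and $X=X_t$. The errors before and after the update, $e_t:=\lambda_t-\lambda_t^*$ and $e_t^+:=\lambda_{t+1}-\lambda_t^*$, are square integrable and satisfy
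\begin{align}\label{err}
e_t^+=e_t+\alpha s_t-\alpha\nabla B_t(e_t),\qquad e_{t+1}=e_t^+-(\lambda_{t+1}^*-\lambda_t^*).
\end{align}

\begin{lemma}\label{rec}
Let $0\le\rho<1$ and $b,K\ge0$. If nonnegative numbers satisfy $x_t^2\le\rho^2(x_{t-1}+K)^2+b$, then
\begin{align*}
\limsup_{t\to\infty}x_t\le\frac{\rho K}{1-\rho}+\sqrt{\frac b{1-\rho}}.
\end{align*}
\end{lemma}

\begin{proof}
Let $A:=\rho K/(1-\rho)$, so that $\rho(A+K)=A$, and let $\beta_t:=(x_t-A)_+$. Then $x_t^2\le(A+\rho\beta_{t-1})^2+b$, which implies $\beta_t^2\le\rho^2\beta_{t-1}^2+b$. Iterate and use $1-\rho^2\ge1-\rho$.
\end{proof}

We first record a version of \eqref{generic}, by the standard argument. Let $\alpha\le1/L$, $\rho:=1-\alpha\ell$ and $g:=\nabla B_t(e_t)-\ell e_t$. The vector $g$ is the image of $e_t$ under a symmetric matrix with eigenvalues in $[0,L-\ell]$, so $\ip{g}{e_t}\ge0$ and $\|g\|^2\le(L-\ell)\ip{g}{e_t}$. As $s_t$ is centered and independent of $e_t$,
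\begin{align*}
\E\|e_t^+\|^2&=\rho^2\E\|e_t\|^2-2\alpha\rho\,\E\ip{g}{e_t}+\alpha^2\E\|g-s_t\|^2\\
&\le\rho^2\E\|e_t\|^2-2\alpha(1-\alpha L)\E\ip{g}{e_t}+2\alpha^2Ld.
\end{align*}
Dropping the middle term and applying Lemma \ref{rec}, we obtain
\begin{align}\label{classical}
\Err(\alpha)\le\frac{(1-\alpha\ell)K}{\alpha\ell}+\sqrt{\frac{2\alpha Ld}{\ell}}.
\end{align}

\subsection{An inequality for the Kullback--Leibler divergence}

From now on $\eta:=1/50$. The next lemma says that, if $a$ is a bounded approximation of $\ip{s}{w}$, then $\E[as]$ is a subgradient of $D$ at $w$ up to an error of fourth order in $w$. The error does not depend on the increment $y$, nor on $\ell$.

\begin{lemma}\label{kl}
For all $w,y\in\R^d$ and every random variable $a=a(X)$ with $|a|\le\eta$,
\begin{align*}
D(w+y)-D(w)-\E[a\ip{s}{y}]\ge\tfrac12D(y)-C\Big(L^2\|w\|^4+\E(a-\ip{s}{w})^2\Big).
\end{align*}
\end{lemma}

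\begin{proof}
Put $\omega:=L\|w\|^2$ and $\delta:=D(y)$. In Steps 1--3 we assume $\omega\le\omega_0$, where $\omega_0\le1$ is a small absolute constant. The constants in these steps do not depend on $\omega_0$.

\emph{Step 1: mixed differences.} For $\sigma\in[0,1]$, $v:=\sigma w$ and $h\in\{y/2,y\}$, define
\begin{align*}
M(v,h)&:=B(v+h)-B(v)-B(h),\\
N(\sigma)&:=B(v)+B(v+y)-2B(v+y/2)\ge0,
\end{align*}
and $\bar N:=\sup_\sigma\E N(\sigma)<\infty$. Apply \eqref{nest} to $B$ at the points $v$ and $v+y$, each time with base point $v+y/2$, and add. This gives, for both values of $h$,
\begin{align*}
\|\nabla B(v+h)-\nabla B(v)\|^2\le4LN(\sigma).
\end{align*}
Since $M(v,h)=\int_0^\sigma\ip{w}{\nabla B(\tau w+h)-\nabla B(\tau w)}\,d\tau$, it follows that
\begin{align}\label{Mbound}
\E M(v,h)^2\le4\omega\bar N.
\end{align}

\emph{Step 2: the mean of a mixed difference.} Write $M:=M(v,h)$, $r:=e^{z(h)}$ and
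\begin{align*}
\xi:=z(v+h)-z(h)=z(v)-M.
\end{align*}
By convexity $D(h)\le\delta$. Let $T$ be the projection of $\R$ onto $[-\eta,\eta]$, and let $\phi(x):=e^{T(x)}-1$. The function $\phi$ is $2$-Lipschitz and satisfies
\begin{align*}
|\phi|\le2\eta,\qquad|\phi'(x)-1|\le C|x|\ \text{ a.e.},\qquad|e^x-1-\phi(x)|\le Cx^4e^{|x|}.
\end{align*}
As $|z(v)|\le|\ip{s}{v}|+\omega/2$, the bounds \eqref{subg} and \eqref{moments} give $\E[z(v)^4e^{|z(v)|}]\le C\omega^2$. Together with $\E[e^{z(v)}-1]=0$, this yields $|\E\phi(z(v))|\le C\omega^2$. The same argument with $\theta+h$ in place of $\theta$ yields $|\E[r\phi(\xi)]|\le C\omega^2$. Subtracting,
\begin{align}\label{A}
\big|\E[(r-1)\phi(\xi)]+\E[\phi(\xi)-\phi(z(v))]\big|\le C\omega^2.
\end{align}
The bound on $\phi'-1$ gives $|\phi(\xi)-\phi(z(v))+M|\le C(|z(v)|+|M|)|M|$, so
\begin{align}\label{B}
\big|\E[\phi(\xi)-\phi(z(v))]+\E M\big|\le C\big(\sqrt\omega\,\nt{M}+\nt{M}^2\big).
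\end{align}
Next, write $r-1=2(\sqrt r-1)+(\sqrt r-1)^2$ and note that $|\phi(\xi)-a|\le3\eta$. By \eqref{hell},
\begin{align*}
\big|\E[(r-1)(\phi(\xi)-a)]\big|&\le2\sqrt\delta\,\nt{\phi(\xi)-a}+3\eta\delta,\\
\big|\E[(r-1)a]-\E[a\ip{s}{h}]\big|&\le2\eta\delta.
\end{align*}
Moreover $|\phi(z(v))-\ip{s}{v}|\le Cz(v)^2+\omega/2$, whence
\begin{align*}
\nt{\phi(\xi)-a}\le2\nt{M}+C\omega+\nt{a-\ip{s}{v}}.
\end{align*}
Combining these three bounds with \eqref{Mbound}, \eqref{A} and \eqref{B}, we find that for \emph{every} $a$ with $|a|\le\eta$,
\begin{align}\label{star}
\big|\E M(v,h)-\E[a\ip{s}{h}]\big|\le{}&5\eta\delta+2\sqrt\delta\,\nt{a-\ip{s}{v}}\nonumber\\
&+C\Big(\omega^2+\omega\sqrt\delta+\sqrt{\omega\delta\bar N}+\omega\sqrt{\bar N}+\omega\bar N\Big).
\end{align}

\emph{Step 3: bounding $\bar N$.} We have
\begin{align*}
N(\sigma)=N(0)+M(v,y)-2M(v,y/2),\qquad\E N(0)\le\delta.
\end{align*}
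Apply \eqref{star} to both mixed differences, with $T(\ip{s}{v})$ in the role of $a$. Since $|x-T(x)|\le x^2/\eta$, this variable is within $C\omega$ of $\ip{s}{v}$ in $\mathbb L^2$. The two terms $\E[a\ip{s}{h}]$ cancel, being linear in $h$. Taking the supremum over $\sigma$,
\begin{align*}
\bar N\le C(\delta+\omega^2)+C(\sqrt\delta+\omega)\sqrt{\bar N}+C\omega\bar N.
\end{align*}
If $\omega_0$ is small enough, this forces $\bar N\le C(\delta+\omega^2)$.

Now use \eqref{star} with $v=w$, $h=y$ and the given $a$. Its right-hand side is at most
\begin{align*}
\frac\delta{10}+2\sqrt\delta\,\nt{a-\ip{s}{w}}+C\big(\omega^2+\omega\sqrt\delta+\sqrt\omega\,\delta\big).
\end{align*}
By Young's inequality, and for $\omega_0$ small enough, this is at most $\delta/2+C(\omega^2+\E(a-\ip{s}{w})^2)$. Since $\E M(w,y)=D(w+y)-D(w)-\delta$, the claim follows.

\emph{Step 4: the case $\omega>\omega_0$.} By convexity and \eqref{nest},
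\begin{align*}
D(w+y)\ge\delta-\|\nabla D(y)\|\|w\|\ge\delta-\sqrt{2\omega\delta}\ge\tfrac34\delta-2\omega.
\end{align*}
Also $D(w)\le\omega/2$, and $|\E[a\ip{s}{y}]|\le\eta(2\delta+2)$ by \eqref{hell}. The left-hand side in the lemma is therefore at least $\delta/2-5\omega/2-2\eta\ge\delta/2-C\omega^2$.
\end{proof}

\subsection{An update that preserves a Gaussian law}

The linearized update $w\mapsto w+\alpha s-\alpha\E[\ip{s}{w}s]$ nearly preserves $N(0,\frac\alpha2I_d)$, whatever $\mathcal I$ is. Lemma \ref{kl} does not apply to its drift, because $\ip{s}{w}$ is unbounded. We now construct a nearby update whose drift has a bounded weight and which preserves the Gaussian law exactly. The construction uses Moser's method of transporting a density along a flow \cite{Moser}.

\begin{lemma}\label{flow}
Let $\alpha>0$, and let $W\sim N(0,\frac\alpha2I_d)$ be independent of $X$. There are measurable functions $\Psi(x,w)\in\R^d$ and $a(x,w)\in[-\eta/2,\eta/2]$ such that
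\begin{itemize}
\item[(a)] $\Psi(X,W)\sim N(0,\frac\alpha2I_d)$;
\item[(b)] $\E\Psi(X,w)=w-\alpha\E[a(X,w)s]$ for every $w\in\R^d$;
\item[(c)] $\E(a(X,W)-\ip{s}{W})^2+\alpha^{-1}\E\|\Psi(X,W)-W-\alpha s\|^2\le C(\alpha Ld)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Divide $w$, $W$ and $\Psi$ by $\sqrt\alpha$, and put $S=S(X):=\sqrt\alpha\,s$. In the new units $W$ has density $\pi(w)\propto e^{-\|w\|^2}$, and (b) reads $\E\Psi(X,w)=w-\E[aS]$. By \eqref{moments}, (c) will follow from
\begin{align}\label{goal}
\E(a(X,W)-\ip{S}{W})^2+\E\|\Psi(X,W)-W-S\|^2\le C\,\E\|S\|^4.
\end{align}

\emph{Construction and proof of (a).} Let $\gamma:=\eta/48$. With gradients taken in $w$, define
\begin{align*}
\chi(x,w)&:=\frac{\mathbf 1\{\|S(x)\|\le\gamma\}}{1+\ip{S(x)}{w}^2/\gamma^2},\\
\beta(x,w)&:=2\ip{S(x)}{w}\chi(x,w)-\ip{S(x)}{\nabla\chi(x,w)},\\
V(x,w)&:=\chi(x,w)S(x)-\E[\chi(X,w)S(X)],\\
b(x,w)&:=\beta(x,w)-\E\beta(X,w).
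\end{align*}
These functions are smooth in $w$ with bounded derivatives, and $\operatorname{div}(\pi V)=-\pi b$. For $f(t)=1/(1+t^2)$ we have $|f'|\le1$, $|f''|\le2$, $|tf|\le1/2$ and $|(tf)'|\le1$. Consequently
\begin{align}\label{bounds}
\|\nabla\chi\|\le\min\{1,\|S\|/\gamma\},\quad\|\nabla\beta\|\le4\|S\|,\quad|b|\le4\gamma,\quad\|V\|\le2\gamma.
\end{align}
For each $x$, let $w_\tau(x)$, $0\le\tau\le1$, solve
\begin{align*}
\frac{d}{d\tau}w_\tau(x)=q_\tau(x)V(x,w_\tau(x)),\qquad q_\tau(x):=\frac1{1+\tau b(x,w_\tau(x))},\qquad w_0(x)=w,
\end{align*}
and set $\Psi(x,w):=w_1(x)$. The densities $\pi_\tau:=(1+\tau b(x,\cdot))\pi$ satisfy the continuity equation of this flow:
\begin{align*}
\partial_\tau\pi_\tau+\operatorname{div}\Big(\pi_\tau\frac V{1+\tau b}\Big)=\pi b+\operatorname{div}(\pi V)=0.
\end{align*}
By Liouville's formula, $\Psi(x,W)$ has density $(1+b(x,\cdot))\pi$. Since $\E b(X,w)=0$ for every $w$, averaging over $X$ proves (a).

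\emph{Proof of (b).} Fix $w$ and put
\begin{align*}
H(x,x'):=\int_0^1q_\tau(x')\chi(x,w_\tau(x'))\,d\tau,\qquad a(x,w):=\E H(x,X)-H(x,x).
\end{align*}
Integrating the differential equation gives
\begin{align*}
\Psi(x,w)-w=H(x,x)S(x)-\E[H(X,x)S(X)].
\end{align*}
Averaging over $x$ and using Fubini's theorem proves (b). By \eqref{bounds}, $|q_\tau-1|\le8\gamma$ and $\|w_\tau-w\|\le4\gamma$. Hence $|H(x,x')-\chi(x,w)|\le12\gamma$, and $|a|\le24\gamma=\eta/2$.

\emph{Proof of \eqref{goal}.} Keep $w$ fixed and set
\begin{align*}
u(x):=\ip{S(x)}{w},\qquad Q(x):=\|S(x)\|+|u(x)|,\qquad R(x):=Q(x)+\nt{Q(X)}.
\end{align*}
All implied constants below are absolute. We have $0\le1-\chi(x,w)\le\min\{Q/\gamma,Q^2/\gamma^2\}$. Since $S$ and $u$ are centered, it follows that
\begin{align*}
V(x,w)=S(x)+O(R(x)^2),\qquad b(x,w)=2u(x)+O(R(x)^2).
\end{align*}
Everywhere on $\R^d$ we have $\|V(x,\cdot)\|\le R(x)$, so $\|w_\tau(x)-w\|\le\min\{4\gamma,2R(x)\}$. By \eqref{bounds}, the functions $\chi(x,\cdot)$ and $b(x,\cdot)$ are $CR(x)$-Lipschitz, and $V(x,\cdot)$ is $CR(x)^2$-Lipschitz. The last display therefore remains true when $V$ and $b$ are evaluated at $(x,w_\tau(x))$. As $b$ is bounded, we also get $b(x,w_\tau(x))=O(R(x))$. Thus
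\begin{gather*}
q_\tau(x)=1+O(R(x)),\qquad q_\tau(x)=1-2\tau u(x)+O(R(x)^2),\\
\chi(x,w_\tau(x'))=1+O\big(R(x)^2+R(x)R(x')\big).
\end{gather*}
Since $q_\tau\le2$, these estimates give
\begin{align*}
\Psi(x,w)-w=S(x)+O(R(x)^2),\qquad H(x,x')=1-u(x')+O\big(R(x)^2+R(x')^2\big).
\end{align*}
Using $\E u(X)=0$ and $\E R(X)^2\le4R(x)^2$, we conclude that $a(x,w)=u(x)+O(R(x)^2)$. Finally, $\E R(X)^4\le C\,\E[\|S\|^4+\ip{S}{w}^4]$, and $\E\ip{S}{W}^4=\frac34\E\|S\|^4$. This proves \eqref{goal}.
\end{proof}

\subsection{The upper bounds}

\textbf{Coupling with a Gaussian process.} Let $\alpha\le1/(48L)$. On an extension of the probability space, take $W_1\sim N(0,\frac\alpha2I_d)$ independent of the observations. Set $W_{t+1}:=\Psi_t(X_t,W_t)$, where $\Psi_t$ and $a_t$ come from Lemma \ref{flow} with $\theta=\lambda_t^*$. Then $W_t\sim N(0,\frac\alpha2I_d)$ for all $t$.

Let $\mu_t$ be deterministic vectors, to be chosen below, and put
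\begin{align*}
\mu_t^+&:=\mu_t-\alpha\mathcal I_t\mu_t,&\Gamma_t&:=W_{t+1}-W_t-\alpha s_t,\\
y_t&:=e_t-W_t-\mu_t,&y_t^+&:=e_t^+-W_{t+1}-\mu_t^+.
\end{align*}
Write $\E_t$ for expectation given $W_1,X_1,\dots,X_{t-1}$. In the next computation we drop the other subscripts $t$ and write $a$ for $a_t(X_t,W_t)$. By \eqref{err} and Lemma \ref{flow}(b),
\begin{align*}
y^+-y=-\alpha\nabla B(e)+\alpha\mathcal I\mu-\Gamma,\qquad
\E_t[y^+-y]=-\alpha\big(\nabla D(e)-\mathcal I\mu-\E_t[as]\big).
\end{align*}

Let $a'$ be the projection of $\ip{s}{\mu}$ onto $[-\eta/2,\eta/2]$. By \eqref{moments}, $\nt{a'-\ip{s}{\mu}}\le CL\|\mu\|^2$, and therefore $\|\mathcal I\mu-\E[a's]\|\le CL^{3/2}\|\mu\|^2$. Put $w:=W+\mu$, so that $e=w+y$. Convexity gives $\ip{y}{\nabla D(e)}\ge D(w+y)-D(w)$. Lemma \ref{kl}, applied conditionally with the weight $a+a'$, now yields
\begin{align*}
\ip{y}{\nabla D(e)-\mathcal I\mu-\E_t[as]}\ge{}&\tfrac12D(y)-CL^{3/2}\|\mu\|^2\|y\|\\
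&-C\big(L^2\|W\|^4+L^2\|\mu\|^4+\E_t(a-\ip{s}{W})^2\big)\\
\ge{}&\tfrac14D(y)-C\Big(L^2\|W\|^4+\frac{L^3}{\ell}\|\mu\|^4+\E_t(a-\ip{s}{W})^2\Big).
\end{align*}
The last step uses Young's inequality and $D(y)\ge\ell\|y\|^2/2$.

By \eqref{nest}, $\|\nabla B(e)\|^2\le2\|\nabla B(y)\|^2+2L^2\|w\|^2\le4LB(y)+2L^2\|w\|^2$. Hence
\begin{align*}
\E_t\|y^+-y\|^2&\le12\alpha^2LD(y)+C\alpha^2L^2(\|W\|^2+\|\mu\|^2)+3\E_t\|\Gamma\|^2\\
&\le\frac\alpha4D(y)+C\alpha\big(\alpha^2L^2+L^2\|W\|^4+L^2\|\mu\|^4\big)+3\E_t\|\Gamma\|^2.
\end{align*}
Insert the last two estimates in the expansion of $\E_t\|y^+\|^2$. The terms containing $D(y)$ add up to $-\alpha D(y)/4\le-\alpha\ell\|y\|^2/8$. Taking expectations, and using Lemma \ref{flow}(c) and $\E\|W\|^4\le\alpha^2d^2$, we arrive at
\begin{align}\label{onestep}
\E\|y_t^+\|^2\le\Big(1-\frac{\alpha\ell}{16}\Big)^2\E\|y_t\|^2+C\alpha\Big((\alpha Ld)^2+\frac{L^3}\ell\|\mu_t\|^4\Big).
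\end{align}

We use \eqref{onestep} twice. First take $\mu_t\equiv0$. Then $\|y_{t+1}-y_t^+\|\le K$, and Lemma \ref{rec} gives
\begin{align}\label{coupled}
\limsup_{t\to\infty}\nt{e_t^+-W_{t+1}}\le\frac{16K}{\alpha\ell}+\frac{C\alpha Ld}{\sqrt\ell}.
\end{align}
Second, take $\mu_1:=0$ and $\mu_{t+1}:=\mu_t^+-(\lambda_{t+1}^*-\lambda_t^*)$. By induction, $\|\mu_t\|\le K/(\alpha\ell)$ and $\|\mu_t^+\|\le(1-\alpha\ell)K/(\alpha\ell)$. Now $y_{t+1}=y_t^+$, so Lemma \ref{rec} gives
\begin{align*}
\limsup_{t\to\infty}\nt{y_t^+}\le C\left(\frac{\alpha Ld}{\sqrt\ell}+\frac{L^{3/2}K^2}{\alpha^2\ell^3}\right).
\end{align*}
Since $\E\|W_{t+1}+\mu_t^+\|^2=\alpha d/2+\|\mu_t^+\|^2$, the triangle inequality proves the upper bound in \eqref{sharp}.

\textbf{Dimension one.} Let $d=1$ and $\alpha\le1/L$. We adapt Kingman's martingale bound for queues \cite{Kingman}. The update map $x\mapsto x+\alpha z_t'(x)$ has derivative in $[0,1-\alpha\ell]$. In particular, the starting point is forgotten geometrically, and we may assume $e_1=0$.

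Fix $h>0$ with $h\ge2K/(\alpha\ell)$. Strong concavity gives $hz_t'(h)\le z_t(h)-\ell h^2/2$, so $\alpha z_t'(h)+K\le\alpha z_t(h)/h$. Because the update map is nondecreasing and $1$-Lipschitz,
\begin{align*}
e_t^++K-h\le(e_t-h)_++\frac\alpha hz_t(h).
\end{align*}
Since $e_{t+1}\le e_t^++K$, induction gives
\begin{align*}
e_t^++K-h\le\frac\alpha h\max_{1\le j\le t}\sum_{i=j}^tz_i(h).
\end{align*}
As $j$ decreases from $t$ to $1$, the products $\prod_{i=j}^te^{z_i(h)}$ form a nonnegative martingale of mean one. Doob's maximal inequality yields $\mathbb P(e_t^+>2h)\le e^{-h^2/\alpha}$, and the lower tail is treated in the same way. Integrating the tails,
\begin{align}\label{scalar}
\E|e_t^+|^2\le16\Big(\frac K{\alpha\ell}\Big)^2+8\alpha.
\end{align}

\textbf{The upper bound in \eqref{order}.} If $\alpha\ell>1/2$, then $L<2\ell$ and \eqref{classical} suffices. Otherwise $1-\alpha\ell\ge1/2$, and there are three cases. For $d=1$, use \eqref{scalar}. For $d\ge2$ and $\alpha Ld\ge1/48$, use \eqref{classical}. For $d\ge2$ and $\alpha Ld<1/48$, use \eqref{coupled} together with $\nt{W_{t+1}}=\sqrt{\alpha d/2}$.

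\subsection{The lower bounds}\label{lower}

Equation \eqref{gausslimit} proves the lower bound in \eqref{sharp} and accounts for the first two terms of \eqref{order}. The third term vanishes if $d=1$, and is at most $2\sqrt{\alpha d}$ if $L<4\ell$. So assume $d\ge2$ and $L\ge4\ell$.

Consider Example \ref{bad} with $\lambda_t^*\equiv0$ and $\lambda_1=0$. Write $\lambda_t=(u_t,v_t)$ and $g_t:=g(u_t,v_t)$. The variables $J_t$ are fair coins, and \eqref{sgd} becomes
\begin{align*}
u_{t+1}&=u_t+\alpha\ell(U_t-u_t)+\alpha\sqrt\ell\,(J_t-F(g_t)),\\
v_{t+1}&=\rho_tv_t+\frac{\alpha L}2V_t,\qquad\rho_t:=1-\frac{\alpha L}2+\frac{\alpha L}4(J_t-F(g_t))e^{-L\|v_t\|^2/2}.
\end{align*}
Here $\rho_t\ge\rho:=1-3\alpha L/4>0$. The vector $\frac{\alpha L}2V_t$ is independent of $(\rho_t,v_t)$ and has law $N(0,\tau I_n)$, with $\tau:=\alpha^2L/2$. A Gaussian integral gives, for every $\zeta\ge0$,
\begin{align*}
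\E e^{-\zeta\|v_{t+1}\|^2}\le(1+2\zeta\tau)^{-n/2}\,\E\exp\Big(-\frac{\zeta\rho^2}{1+2\zeta\tau}\|v_t\|^2\Big).
\end{align*}
By induction, $\E e^{-\zeta\|v_t\|^2}\le(1+2\zeta\tau_t)^{-n/2}$, where $\tau_1=0$ and $\tau_{t+1}=\rho^2\tau_t+\tau$. The limit of $\tau_t$ is $\tau/(1-\rho^2)\ge\alpha/3$. Taking $\zeta=L/2$,
\begin{align*}
\psi_*:=\liminf_{t\to\infty}\E\psi(v_t)\ge\frac{1-(1+\alpha L/3)^{-n/2}}4\ge c\min\{1,\alpha Ln\}.
\end{align*}
The function $F$ is $\frac14$-Lipschitz, and $F(x)\ge\frac12+\frac x5$ on $[0,\frac14]$. Therefore
\begin{align*}
\E u_{t+1}-\E u_t&=-\alpha\sqrt\ell\;\E\big[\sqrt\ell\,u_t+F(g_t)-\tfrac12\big]\\
&\le-\alpha\sqrt\ell\,\Big(\tfrac15\E\psi(v_t)-\tfrac54\sqrt\ell\,\E|u_t|\Big).
\end{align*}
If $\limsup_t\sqrt\ell\,\E|u_t|<4\psi_*/25$, then $\E u_t\to-\infty$ while $\E|u_t|$ stays bounded, which is impossible. Hence
\begin{align}\label{block}
\limsup_{t\to\infty}\nt{u_t}\ge\frac{c\min\{1,\alpha Ln\}}{\sqrt\ell}.
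\end{align}

If $\alpha L(d-1)\le1$, take $n=d-1$. Then \eqref{block} is the required bound.

Otherwise take $n=\lceil1/(\alpha L)\rceil\le d-1$. Form the product of $\lfloor d/(n+1)\rfloor$ independent copies of the model, and use Gaussian observations of variance $1/\ell$ for any remaining coordinates. Assumption \ref{curv} holds for the product, and \eqref{sgd} acts separately, and with the same law, on each copy. Since $n+1\le3/(\alpha L)$, there are at least $\alpha Ld/6$ copies. Thus \eqref{block} gives $\Err(\alpha)^2\ge c\,\alpha Ld/\ell$. This completes the proof of Theorem \ref{main}. \qed

\subsection{Proof of Corollary \ref{tuned}}

(i) Put $x:=\alpha Ld\in(0,d]$. For $\kappa\ge2$ and $d\ge2$, \eqref{order} reads
\begin{align*}
\sqrt\ell\,\Err(\alpha)\asymp\frac{\kappa k}x+\sqrt{\frac x\kappa}+\min\{x,\sqrt x\}.
\end{align*}
The first term decreases in $x$ and the other two increase. The first term equals the second at $x_1=\kappa k^{2/3}$, and the third at $x_2=\max\{(\kappa k)^{1/2},(\kappa k)^{2/3}\}$. Up to a factor $3$, the sum is therefore minimized at $x=\min\{x_1,x_2,d\}$, and
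\begin{align*}
\sqrt\ell\,\Err^*\asymp\max\Big\{k^{1/3},\ \min\{(\kappa k)^{1/2},(\kappa k)^{1/3}\},\ \frac{\kappa k}d\Big\}.
\end{align*}
This is the table. For $d=1$ the term $\min\{x,\sqrt x\}$ is absent, and the same argument applies without $x_2$.

(ii) The function $\alpha\mapsto(K^2/(\alpha\ell)^2+\alpha d/2)^{1/2}$ has minimum $\sqrt3\,(Kd/(4\ell))^{1/3}$, attained at $\alpha_*=(4K^2/(d\ell^2))^{1/3}$. It differs from the square root in \eqref{sharp} by at most $K$. For small $K$ we have $\alpha_*\le1/(48L)$, and the right-hand side of \eqref{sharp} at $\alpha_*$ is $O(K^{2/3})$. Together with \eqref{gausslimit}, which holds for all $\alpha\le1/L$, this proves the expansion of $\Err^*$.

For $\mathcal M$ we use the standard method of a prior with independent signs, in the model $X_t\sim N(\lambda_t^*,\ell^{-1}I_d)$. Fix an integer $n\ge1$, let $\xi_0,\xi_1,\dots$ be independent and uniform on $\{-1,1\}^d$, and put
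\begin{align*}
\lambda^*_{2nj+i}:=\frac K{\sqrt d}\min\{i,2n-i\}\,\xi_j,\qquad j\ge0,\quad1\le i\le2n.
\end{align*}
Every such sequence satisfies Assumption \ref{drift}. At time $2nj+n$, the posterior law of a coordinate $\xi$ of $\xi_j$ depends on the data through a statistic $Y\sim N(\nu\xi,1)$, where $\nu^2=(\ell K^2/d)\sum_{i=1}^ni^2$. The posterior variance is $\cosh^{-2}(\nu Y)$. With $Z$ standard normal, and using $\cosh x\le e^{x^2/2}$, its mean is
\begin{align*}
e^{-\nu^2/2}\,\E\Big[\frac1{\cosh(\nu Z)}\Big]\ge\frac{e^{-\nu^2/2}}{\sqrt{1+\nu^2}}.
\end{align*}
At each of the times $2nj+n$, the prior average of the mean-square error of any estimator is thus at least $n^2K^2$ times this number. Projecting the estimator onto the ball of radius $nK$ does not increase its error and makes the errors uniformly bounded. The reverse Fatou lemma then gives
\begin{align*}
\mathcal M\ge nK\big(e^{\nu^2}(1+\nu^2)\big)^{-1/4}.
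\end{align*}
If $k\le1$, take $n=\lfloor(d/(\ell K^2))^{1/3}\rfloor\ge1$. Then $\nu\le1$ and $nK\ge\frac12(Kd/\ell)^{1/3}$, so $\mathcal M\ge0.3\,(Kd/\ell)^{1/3}$. As $K\to0$, take instead $n=\lceil(3d/(\ell K^2))^{1/3}\rceil$. Then $\nu\to1$ and $nK\sim(3Kd/\ell)^{1/3}$, which gives the asymptotic lower bound. The ratio of the two leading constants is $1.155\ldots$ \qed

\end{document}
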